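# A critical curve for loss-induced multistability and transfer capacity in oscillator rings and trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delabays, Jafarpour, and Bullo found numerically that dissipation can give an oscillator network more synchronous states and a larger transfer capacity. Here we determine how large these effects can be on rings of identical oscillators and on trees with one source and one sink. We treat the cohesive states of the Kuramoto-Sakaguchi model with uniform frustration $\phi$ and arbitrary positive weights. Both effects are governed by one critical angle,
$$\Theta_c(\phi)=\sum_{k\ge0}\arcsin\big[(1+2\sin\phi)^{-k}\big].$$
Suppose that the total angle the lossless network can sustain is capped below, at, or above $\Theta_c$. The largest number of lossy states on an $n$-node ring is then bounded, of order $\log n$, or of order $\sqrt n$, respectively. The largest capacity gain on an $n$-node tree is bounded, of order $\sqrt n$, or of order $n$. For rings with a single cohesive lossless state, the transition occurs at $\phi\approx0.113$. On general graphs, we bound the transfer of cohesive states without loop flows by an asymptotically optimal multiple of the minimum cut. For every small enough $\phi>0$, we also construct networks with one stable state without losses and exponentially many with them.

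---

**Lossy oscillator networks.** The Kuramoto-Sakaguchi model is a first-order description of a power grid with fixed voltage amplitudes and resistive lines [1, 2]. It reads
$$d_i\dot\theta_i=\omega_i-\sum_j a_{ij}\,h(\theta_i-\theta_j),\qquad h(x)=\sin(x-\phi)+\sin\phi. \tag{1}$$
The graph is connected and has $n$ nodes, and its edges carry weights $a_{ij}=a_{ji}>0$. All lines share the frustration $\phi\in[0,\pi/2)$, and $\tan\phi$ is their resistance-to-reactance ratio. We take $d_i=1$ unless stated otherwise.

A state is synchronous if all nodes have the same frequency $\Omega$. It is cohesive if every angular difference along an edge lies in $[-\gamma,\gamma]$, where $\gamma=\pi/2-\phi$. This is the largest symmetric interval on which $h$ is increasing. Throughout, a *solution* is a cohesive synchronous state, taken up to rotation. These are the solutions of the Dissipative Flow Network problem of Ref. [1].

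**The lossless picture.** For $\phi=0$, a solution is determined by its winding numbers around the cycles of the graph, that is, by its winding cell [3]. On a ring, the solutions differ by a constant loop flow and can be counted explicitly [4, 5]. The transfer between two nodes cannot exceed the minimum cut separating them [5].

**Anomalies of lossy networks.** Delabays, Jafarpour, and Bullo [1] extended uniqueness within winding cells to weak dissipation, and Ref. [6] refined their condition. Ref. [1] also reports, on two numerical examples, that dissipation can increase the transfer capacity (its Anomaly 2) and the number of solutions (its Anomaly 3). Both observations involve nonzero winding numbers.

Related effects are known. Losses can stabilize additional power flow solutions on small networks with a slack bus [7], and they can create solitary states [8]. Phase delays change which twisted states of circulant networks are stable [9]. Couplings that are not odd can help chains and lattices to lock [2, 10]. To our knowledge, no earlier work bounds the size of the two anomalies in terms of the lossless network, or locates a threshold for them.

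**Aims and contributions.** We ask how far the two anomalies can be pushed. For unloaded rings, and for trees with one source and one sink, we prove matching upper and lower bounds and find the exact curve at which each anomaly becomes unbounded. The upper bounds come from a sharp inequality for chains of lossy lines. We then give two results beyond rings and trees.

## RESULTS

We describe the results here. Formal statements are in the Methods Section, and their proofs are in the Supplementary Information.

**The lossless angle.** For a path or cycle $\sigma$ with smallest weight $a_{\min}$, define
$$\Theta(\sigma)=\sum_{e\in\sigma}\arcsin(a_{\min}/a_e). \tag{2}$$
This is the total angle along $\sigma$ when it carries its largest lossless flow. It has a direct meaning in both of our settings.

- A lossless ring with $\boldsymbol\omega=0$ has exactly $2\lfloor\Theta/2\pi\rfloor+1$ solutions. Bounding $\Theta$ amounts to bounding its multistability.
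- Consider a tree with $\omega=p$ at a source, $\omega=-p$ at a sink, and $\omega=0$ elsewhere. As in Ref. [1], its *capacity* is the largest $p$ for which a solution exists. Without losses, the capacity is the smallest weight on the source-sink path, and $\Theta$ is the phase drop along that path at capacity.

*Problem statement.* Fix $\phi\in(0,\pi/2)$ and $B>\pi/2$. Among $n$-node rings with $\boldsymbol\omega=0$ and $\Theta<B$, how many solutions can coexist at frustration $\phi$? Among $n$-node trees with $\Theta<B$, by what factor can the capacity exceed its lossless value?

*Claim.* The answers have the following orders of growth in $n$ (Theorems 4 and 6).

| | $B<\Theta_c(\phi)$ | $B=\Theta_c(\phi)$ | $B>\Theta_c(\phi)$ |
|---|---|---|---|
| Solutions on a ring | bounded | $\log n$ | $\sqrt n$ |
| Capacity gain on a tree | bounded | $\sqrt n$ | $n$ |

For example, $B=2\pi$ selects the rings with exactly one lossless solution. Evaluating the bounds of Theorem 4 shows that at $\phi=0.10$ such a ring has at most five solutions, whatever its size and weights. At $\phi=0.12$ it can have of the order of $\sqrt n$ solutions.

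**One mechanism for both anomalies.** Losses make $\Omega$ negative, so every node supplies the additional power $|\Omega|$. A large flow can therefore build up far from the weakest line, but it must be dissipated before it reaches that line.

A line at the angle $\gamma$ divides the flow by $1+2\sin\phi$. A chain whose weights decrease by this factor, down to the weakest line, can thus absorb an arbitrarily large flow if it is long enough. Its lossless angle is a partial sum of the series $\Theta_c$. Our main inequality shows that no other choice of weights absorbs arbitrarily large flows with a smaller lossless angle.

**Beyond rings and trees.** On any graph, a solution with zero winding numbers has a transfer of at most $(1-\sin\phi)(1+2n\sin\phi)$ times the minimum cut. This factor is asymptotically optimal, and no such bound holds with loop flows (Theorem 7).

With many cycles, arbitrarily weak dissipation can create exponentially many solutions. For each small enough $\phi>0$, we construct a network of $m$ weighted pentagons with a single stable lossless state and $(1-o(1))3^m$ stable lossy ones (Theorem 8). It has $3^m$ cohesive winding cells. The bound of one solution per cell is therefore asymptotically attained even by networks that are monostable without losses.

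## DISCUSSION

The multistability anomaly needs only one cycle, and the capacity anomaly needs none. In both cases, the worst-case size is controlled by a quantity computed from the lossless network alone.

The results have three limitations. First, they are extremal statements, and the extremal rings and trees have widely varying weights. Second, the capacity of Ref. [1] leaves $\Omega$ free. In our examples, most of the power that reaches the sink comes from the frequency response of nearby nodes, while most of the source's power is dissipated. Third, our upper bounds concern cohesive states only, and our stability statements concern the first-order model (1).

We do not know whether a comparable critical curve exists for meshed networks whose cycles share edges.

## METHODS

Unless we refer to the lossless model, we assume $\phi>0$ and write
$$s=\sin\phi,\qquad \rho=1+2s.$$
The constants $c,C>0$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $\phi$ and $B$. In expansions for small $\phi$ they are absolute.

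**Flows and losses.** For $\Delta\in[0,\gamma]$, let
$$\mu(\Delta)=\frac{\sin(\Delta+\phi)-s}{1-s},\qquad \kappa(\Delta)=\frac{\cos(\Delta/2-\phi)}{\cos(\Delta/2+\phi)}.$$
Then $-h(-\Delta)=(1-s)\mu(\Delta)$ and $h(\Delta)=(1-s)\kappa(\Delta)\mu(\Delta)$. In units of $1-s$, a line of weight $a$ at angle $\Delta$ delivers $x=a\mu(\Delta)$ and draws $\kappa(\Delta)x$.

The function $\mu$ is concave and increases from $0$ to $1$. The function $\ln\kappa(\Delta)=2\operatorname{artanh}[\tan\phi\tan(\Delta/2)]$ is convex and increases from $0$ to $\ln\rho$. Hence
$$\mu(\lambda\gamma)\ge\lambda,\qquad 1\le\kappa(\lambda\gamma)\le\rho^{\lambda}\qquad(0\le\lambda\le1). \tag{3}$$
When $\sum_i\omega_i=0$, summing the node equations of a synchronous state gives the balance
$$-\Omega\sum_i d_i=2s\sum_e a_e(1-\cos\Delta_e). \tag{4}$$
Thus $\Omega<0$ unless all angular differences vanish.

**Comparison and stability.** On a cycle of length $\ell$, we let edge $k$ join nodes $k$ and $k-1$, with indices modulo $\ell$, and set $\Delta_k=\theta_k-\theta_{k-1}$. The winding number is $q=\sum_k\Delta_k/2\pi$. Node $k$ injects into the cycle the power
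$$P_k=a_kh(\Delta_k)+a_{k+1}h(-\Delta_{k+1}).$$
The next lemma uses standard monotonicity arguments, and we claim no novelty for it. See Ref. [11] for a related use of monotonicity in power flows.

**Lemma 1.** *Let the dampings $d_i>0$ be arbitrary.*

*(a) On any graph, each winding cell contains at most one solution.*

*(b) On a ring with $\boldsymbol\omega=0$, suppose that $\boldsymbol\Delta^*\in[0,\gamma]^n$ makes $P_k/d_k$ independent of $k$. Then there is a solution with nonnegative angles and winding number $q$ for every integer $q$ with $0\le2\pi q\le\sum_k\Delta_k^*$.*

*Proof.* (a) Two solutions in one cell satisfy $\Delta_{ij}-\Delta'_{ij}=z_i-z_j$ for some real vector $\mathbf z$. The equation at a maximum of $\mathbf z$ gives $\Omega\le\Omega'$, and the equation at a minimum gives $\Omega\ge\Omega'$. Since $h$ is strictly increasing, the equality $\Omega=\Omega'$ forces every neighbor of a maximum to be a maximum. So $\mathbf z$ is constant.

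(b) For small $\tau>0$, the map $\Delta_k\mapsto\Delta_k-\tau(P_k/d_k-P_{k-1}/d_{k-1})$ has nonnegative partial derivatives on the box $[\mathbf 0,\boldsymbol\Delta^*]$. It fixes both extreme corners and preserves $\sum_k\Delta_k$. It therefore maps the slice $\sum_k\Delta_k=2\pi q$ of the box into itself. Brouwer's theorem gives a fixed point, which is a solution. ∎

At a solution, the Jacobian of (1) is minus the Laplacian of a digraph with nonnegative weights. The arc $i\to j$ is present for each pair of neighbors unless $\theta_i-\theta_j=-\gamma$. If some node is reachable from all others, zero is a simple eigenvalue and all other eigenvalues have negative real part [12, Chap. 6]. In each construction below, a ring node, the sink, or the hub is reachable from all nodes. All the solutions we construct are therefore exponentially stable up to rotation.

**Lossless rings.** For $\phi=0$ and $\boldsymbol\omega=0$, every edge of a ring carries the same flow $f$, with $|f|\le a_{\min}$. The sum $\sum_e\arcsin(f/a_e)$ increases from $-\Theta$ to $\Theta$, which gives the count $2\lfloor\Theta/2\pi\rfloor+1$ (compare Refs. [4, 5]).

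*Remark.* Non-cohesive lossless states change little. If an equilibrium is not linearly unstable, then $a_e\cos\Delta_e+a_{e'}\cos\Delta_{e'}\ge0$ for any two edges, because they form a cut. Since $|a_e\cos\Delta_e|=(a_e^2-f^2)^{1/2}$, at most one edge has a negative cosine, and it is a weakest one. The total angle is then at most $\Theta+\pi/2$ in absolute value.

**The chain inequality.** For real $t\ge0$ and integer $K\ge1$, define
$$V(t)=\sum_{k\ge0}\arcsin\rho^{-t-k},\qquad\Theta_c=V(0),\qquad\Theta_K=\Theta_c-V(K).$$
The function $V$ is continuous and strictly decreasing, and $\rho^{-t}\le V(t)\le C\rho^{-t}$. We use it as a value function in the sense of dynamic programming. The key estimate compares a line at any angle with a line at the angle $\gamma$.

**Lemma 2.** *For $t\ge1$ and $0\le\lambda\le1$,*
$$V(t)-V(t+\lambda)\le\arcsin\big[\mu(\lambda\gamma)\rho^{-t}\big].$$

We now number the lines of a chain upstream from its weakest line.

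**Proposition 3.** *Let $K\ge1$. For $0\le k<K$, let $a_k\ge a_0=1$, $\Delta_k\in(0,\gamma]$, and $x_k=a_k\mu(\Delta_k)$. Suppose that $x_K>0$, $w\ge0$, and*
$$x_1\le\kappa(\Delta_0)x_0-w,\qquad x_{k+1}\le\kappa(\Delta_k)x_k\quad(1\le k<K).$$
*Set $t_j=1+\sum_{k=1}^{j-1}\Delta_k/\gamma$ and $T=t_K$. Then, for $1\le j\le K$,*
$$x_j\le\rho^{t_j},\qquad\sum_{k<j}\arcsin\frac1{a_k}\ge\Theta_c-V(t_j). \tag{5}$$
*If moreover $\sum_{k<K}\arcsin(1/a_k)\le\Theta_c$ and $T\ge2$, then*
$$w\le C\rho^{-T}. \tag{6}$$

For $\pi/2<B<\Theta_c$, let $t_B>1$ solve $V(t_B)=\Theta_c-B$, and let $K_B=\lceil t_B\rceil-1$. Then $\Theta_{K_B}<B$.

**Multistability on rings.**

**Theorem 4.** *Fix $\phi\in(0,\pi/2)$ and $B>\pi/2$. Over all $n$-node rings with $\boldsymbol\omega=0$ and $\Theta<B$, let $M_n$ be the largest number of solutions and $Q_n$ the largest winding number of a solution. Then $Q_n+1\le M_n\le2Q_n+1$, and the following hold.*

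*(i) If $B<\Theta_c$, then $Q_n<\gamma t_B/2\pi$ for all $n$, and $Q_n\ge\lfloor\gamma K_B/2\pi\rfloor$ for large $n$.*

*(ii) If $B=\Theta_c$, then $Q_n=\dfrac{\gamma}{4\pi}\log_\rho n+O(1)$.*

*(iii) If $B>\Theta_c$, then $c\sqrt n\le Q_n\le\frac14\sqrt{(1-s)Bn}$ for large $n$.*

*If the dampings $d_i>0$ may also be chosen, then (i) is unchanged, and $Q_n=\lfloor n\gamma/2\pi\rfloor$ for $B\ge\Theta_c$.*

The bounds in (i) determine $Q_n$ to within one for large $n$.

The angle $\Theta_c(\phi)$ decreases continuously from $+\infty$ to a value below $2\pi$. Comparing its series with an integral gives $0\le\Theta_c-\pi\ln2/(2\ln\rho)\le\pi/2$. Taking $B=\pi(N+1)$ therefore yields the following.

**Corollary 5.** *For odd $N\geq 1$, let $\phi_N$ solve $\Theta_c(\phi_N)=\pi(N+1)$. Among rings with $\boldsymbol\omega=0$ and at most $N$ lossless solutions, the number of solutions at frustration $\phi$ is bounded if and only if $\phi<\phi_N$. Moreover, $N\phi_N\to(\ln2)/4$ as $N\to\infty$.*

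Summing the series numerically gives $\phi_1\approx0.113$.

**Transfer capacity.** In the next two theorems, $\omega=p>0$ at a source, $\omega=-p$ at a sink, and $\omega=0$ elsewhere.

**Theorem 6.** *Fix $\phi\in(0,\pi/2)$ and $B>\pi/2$. A tree has a solution for every transfer up to its capacity. Let $G_n$ be the supremum of the ratio of lossy to lossless capacity over $n$-node trees whose source-sink path has $\Theta<B$.*

*(i) If $B<\Theta_c$, then $G_n\le(1-s)\rho^{t_B}$ for all $n$, and $\liminf_n G_n\ge(1-s)\rho^{K_B}$.*

*(ii) If $B=\Theta_c$, then $G_n\asymp\sqrt n$.*

*(iii) If $B>\Theta_c$, then $G_n\asymp n$.*

**Theorem 7.** *Fix $\phi\in(0,\pi/2)$. On any graph, let $\chi$ be the minimum weight of a cut separating the source from the sink. Every solution with zero winding numbers satisfies*
$$p\le(1-s)(1+2sn)\,\chi. \tag{7}$$
*There are trees that attain (7) up to a factor $1-o(1)$ as $n\to\infty$. If nonzero winding numbers are allowed, $p/\chi$ is unbounded already for $n=\lceil2\pi/\gamma\rceil+1$.*

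**Networks with many cycles.** A cactus is a connected graph in which no edge lies on two cycles.

**Theorem 8.** *Let $\boldsymbol\omega=0$.*

*(a) If a cactus has more than one solution at frustration $\phi>0$, then one of its cycles has*
$$\Theta\ge\Theta_4=2\pi-2(1+\sqrt2+\sqrt3)\sqrt\phi+O(\phi^{3/2}).$$

*(b) For every small enough $\phi>0$, there is a weighted pentagon with $\Theta=2\pi-0.3\sqrt{3\phi/2}$ and the following property. Join $m$ copies of it at one node, so that $n=4m+1$. Without losses, every equilibrium other than the phase synchronous one is linearly unstable. At frustration $\phi$, there are at most $3^m$ solutions, and at least $(1-o(1))3^m$ stable ones as $m\to\infty$.*

A cycle acquires a lossless loop flow at $\Theta=2\pi$. Part (a) shows that the margin of order $\sqrt\phi$ in part (b) is optimal on cactus graphs.

---

# Supplementary Information

### Section S1. Proofs of Lemma 2 and Proposition 3

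*Proof of Lemma 2.* We may assume $\lambda>0$. We will use the following fact twice. For $0\le\lambda\le1$, the ratio $\sin(\lambda z)/\sin z$ is nondecreasing in $z\in(0,\pi/2]$, because $z\cot z$ is decreasing.

*Reduction to one variable.* Let $A(t)=\arcsin\rho^{-t}$. By the power series of $\arcsin$, the function $-A'$ is a positive combination of exponentials, so it is convex on $(0,\infty)$. Its mean over $[t+k,t+k+\lambda]$ is therefore at most its mean over the concentric interval of length one. These unit intervals tile a half-line. Summing over $k\ge0$ gives
$$V(t)-V(t+\lambda)\le\lambda z,\qquad z=A\Big(t-\frac{1-\lambda}{2}\Big).$$
Since $t\ge1$, we have $z\le\beta:=\arcsin\rho^{-1/2}$. Hence
$$\sin(\lambda z)\le\sin z\,\frac{\sin(\lambda\beta)}{\sin\beta}=\rho^{-t}\rho^{1-\lambda/2}\sin(\lambda\beta).$$
As $\lambda z\le\pi/2$, it suffices to prove
$$\rho^{1-\lambda/2}\sin(\lambda\beta)\le\mu(\lambda\gamma). \tag{S1}$$
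Both sides equal one at $\lambda=1$. Using $s=\cos\gamma$, we can write
$$\mu(\lambda\gamma)=1-\frac{\sin^2[(1-\lambda)\gamma/2]}{\sin^2(\gamma/2)}=\frac{\sin(\lambda\gamma/2)\,\sin[(2-\lambda)\gamma/2]}{\sin^2(\gamma/2)}. \tag{S2}$$

*Case $\beta\ge\pi/4$.* The middle expression in (S2) is nonincreasing in $\gamma$. Its value at $\gamma=\pi/2$ gives $\mu(\lambda\gamma)\ge\sin(\lambda\pi/2)$. Let
$$g(\lambda)=\ln\frac{\rho^{1-\lambda/2}\sin(\lambda\beta)}{\sin(\lambda\pi/2)}.$$
Then $g''=(\pi/2)^2\csc^2(\lambda\pi/2)-\beta^2\csc^2(\lambda\beta)\ge0$, because $y/\sin y$ is increasing. Also $g(1)=0$ and $g(0^+)=\ln[2\beta/(\pi\sin^2\beta)]$. The latter is nonpositive, since $\sin^2\beta$ is concave on $[\pi/4,\pi/2]$ and equals $2\beta/\pi$ at both ends. So $g\le0$, and (S1) follows.

*Case $\beta\le\pi/4$.* Now let $g$ be the logarithm of the left side of (S1) divided by its right side. By (S2) and $\sin y\le y$,
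$$g''\ge\frac1{\lambda^2}+\frac1{(2-\lambda)^2}-\beta^2\csc^2(\lambda\beta)\ge\frac14-\beta^2\Big[\csc^2(\lambda\beta)-\frac1{(\lambda\beta)^2}\Big].$$
The function $\csc^2y-y^{-2}$ has nonnegative Taylor coefficients, so it increases on $(0,\pi/4]$. Thus $g''\ge\frac14-(\frac{\pi^2}8-1)>0$.

Again $g(1)=0$, and now $g(0^+)=\ln[\rho\beta/(\gamma\cot(\gamma/2))]$. We have $\beta\le\frac{\pi}{2\sqrt2}\sin\beta$ and $\rho=4\cos^2(\gamma/2)-1\le3\cos^2(\gamma/2)$. Therefore
$$\rho\beta\le\frac{\pi\sqrt3}{2\sqrt2}\cos\frac\gamma2<2\cos\frac\gamma2\le\gamma\cot\frac\gamma2.$$
So $g\le0$ in this case too. ∎

*Proof of Proposition 3.* Since $x_0\le1$, we have $x_1\le\rho-w$, and hence $(1+w/\rho)x_1\le\rho$. By (3) and induction, $(1+w/\rho)x_k\le\rho^{t_k}$ for $1\le k\le K$.

For $1\le k<K$, this gives $1/a_k=\mu(\Delta_k)/x_k\ge(1+w/\rho)\mu(\Delta_k)\rho^{-t_k}$. The convexity of $\arcsin$ on $[0,1]$ and Lemma 2 yield
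$$\arcsin(1/a_k)\ge(1+w/\rho)\,[V(t_k)-V(t_{k+1})].$$
We sum over $k$ and add the term $\arcsin(1/a_0)=\pi/2$ to obtain
$$\sum_{k<j}\arcsin\frac1{a_k}\ge\frac\pi2+\Big(1+\frac w\rho\Big)[V(1)-V(t_j)].$$
As $\Theta_c=\pi/2+V(1)$, this proves (5).

Under the additional hypotheses, the case $j=K$ gives $(w/\rho)[V(1)-V(T)]\le V(T)$. Since $V(1)-V(T)\ge V(1)-V(2)\ge1/\rho$, we get (6). ∎

### Section S2. Proof of Theorem 4

*Cycles with positive injections.* Suppose that $P_k>0$ at every node of a cycle. If $\Delta_k\le0$, then $h(-\Delta_{k+1})>0$, so $\Delta_{k+1}<0$. All angles therefore have the same strict sign.

Orient the cycle so that the angles are positive. Give a weakest edge the index $0$, and scale the weights so that $a_0=1$. With $x_k=a_k\mu(\Delta_k)$, the definition of $P_k$ becomes
$$x_{k+1}=\kappa(\Delta_k)x_k-w_k,\qquad w_k=P_k/(1-s)>0. \tag{S3}$$
Proposition 3 applies with $K$ equal to the length of the cycle, $x_K=x_0$, and $w=w_0$. It gives
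$$\Theta\ge\Theta_c-V(T),\qquad T\ge2\pi q/\gamma>4. \tag{S4}$$

By (4), every solution of a ring other than $\boldsymbol\Delta=\mathbf 0$ has $P_k=-d_k\Omega>0$. Lemma 1 now gives $Q_n+1\le M_n\le2Q_n+1$.

*Upper bound in (i).* By (S4), $\Theta<B$ implies $T<t_B$, so $q<\gamma t_B/2\pi$. This holds for arbitrary dampings.

*Upper bound in (ii).* Here $w_k=w$ for all $k$. From $x_k\le x_{k+1}+w$ and $x_n=x_0\le1$, every flow is at most $X=1+nw$. Put $t^*=1+\log_\rho X$. We claim that $T\le t^*+C$.

Suppose $T>t^*$, and let $j$ be the first index with $t_j\ge t^*$. Then $t_j\le t^*+1$. By (5), the edges $k<j$ contribute at least $\Theta_c-V(t^*)$ to $\Theta$. By (3), each later edge contributes at least $1/a_k\ge\Delta_k/(\gamma X)$. Since $\Theta<\Theta_c$,
$$(T-t_j)/X\le V(t^*)\le C/X,$$
which proves the claim.

Combining the claim with (6), we get $\rho^T\le CX\le C(1+n\rho^{-T})$. Hence $\rho^T\le C\sqrt n$, and (S4) gives $2\pi q\le\frac\gamma2\log_\rho n+C$.

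*Upper bound in (iii).* At an index $k$ minimizing $x_k$, we have $x_k\le x_{k+1}\le\rho x_k-w$. Thus $w\le(\rho-1)x_k\le2s$. Equation (4) then gives $\sum_ka_k(1-\cos\Delta_k)\le(1-s)n$. On $[0,\pi/2]$ we have $1-\cos\Delta\ge4\Delta^2/\pi^2$. By the Cauchy-Schwarz inequality,
$$(2\pi q)^2\le\sum_ka_k\Delta_k^2\,\sum_k\frac1{a_k}\le\frac{\pi^2}4(1-s)\,n\,\Theta.$$

*Tapered chains.* For $0<\eta\le1$, set
$$w=(\rho-1)\eta,\qquad x_k=\eta+(1-\eta)\rho^k\quad(0\le k\le K). \tag{S5}$$
Then $x_k\ge x_0=1$ and $x_{k+1}=\rho x_k-w$. The *taper* consists of $K$ lines with $a_k=x_k$ and $\Delta_k=\gamma$, for $0\le k<K$.

Suppose $\eta\le\eta_0:=1-\rho^{-1/2}$. For $k\ge1$ we then have $1/x_k\le\rho^{-k}/(1-\eta)\le\rho^{-1/2}$. Since $\arcsin$ is Lipschitz on $[0,\rho^{-1/2}]$,
$$\sum_{k<K}\arcsin\frac1{a_k}\le\Theta_K+C\eta\le\Theta_c-\rho^{-K}+C\eta. \tag{S6}$$

*Closing the ring.* Add $n-K\ge1$ lines, each at an angle $\delta\in(0,\gamma]$. Put $\epsilon=\kappa(\delta)-1$ and $r=(1+\epsilon)^{-(n-K)}$. Solving (S3) backward from $x_n=1$ gives
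$$x_{n-j}=(1+\epsilon)^{-j}+w\,\frac{1-(1+\epsilon)^{-j}}{\epsilon}\qquad(0\le j\le n-K).$$
This agrees with (S5) at the index $K$ exactly when
$$\eta=\frac{\rho^K-r}{\rho^K-1+(\rho-1)(1-r)/\epsilon}. \tag{S7}$$
This value lies in $(0,1]$, because $\epsilon\le\rho-1$. We fix it and set $a_k=x_k/\mu(\delta)$ for $K\le k<n$. Lemma 1(b) then provides a solution for every integer $q$ with $0\le2\pi q\le K\gamma+(n-K)\delta$.

Bernoulli's inequality gives $1/x_{n-j}\le(\epsilon+1/j)/w$ for $j\geq 1$. Therefore
$$R:=\sum_{k=K}^{n-1}\frac1{a_k}\le\frac{\mu(\delta)}w\,(n\epsilon+1+\ln n). \tag{S8}$$
If $R<1$, the smallest weight is $a_0=1$. If also $\eta\le\eta_0$, then
$$\Theta\le\Theta_K+C\eta+\pi R/2. \tag{S9}$$

*Lower bounds in (i) and (ii).* Let $\delta\to0$ with $n$ and $K$ fixed. By (S7), $\eta$ tends to a positive limit below $\rho^K/[(\rho-1)(n-K)]$. By (S8), $R\to0$.

For (i), take $K=K_B$. Since $\Theta_K<B$, (S9) gives $\Theta<B$ for large $n$ and small $\delta$.

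For (ii), take the largest $K$ with $\rho^K\le c\sqrt n$. For large $n$ and small $\delta$, we get $\Theta\le\Theta_c-\rho^{-K}+C\rho^K/n$. This is below $\Theta_c$ if $c$ is small.

In both cases $Q_n\ge\lfloor K\gamma/2\pi\rfloor$, as required.

*Lower bound in (iii).* Fix $H\ge1/\eta_0$ so large that $C/H<(B-\Theta_c)/2$, with $C$ as in (S9). Take $\delta=c/\sqrt n$, so that $\epsilon\sim\delta\tan\phi$. Choose $K$ with
$$H\le\frac{\rho-1}{\epsilon\rho^K}<\rho H.$$
As $n\to\infty$, we have $K\to\infty$, $K=O(\log n)$, and $r\to0$. By (S7), $H\le1/\eta\le\rho H+2$ for large $n$.

Since $\mu(\delta)=O(\delta)$, (S8) gives $R\le C'Hc^2+o(1)$, where $C'$ depends only on $\phi$. For small $c$, (S9) then gives $\Theta<B$. Finally, $Q_n\ge\lfloor(n-K)\delta/2\pi\rfloor$, which is of order $\sqrt n$.

*Arbitrary dampings.* For $1<\tilde\rho<\rho$ and $0\le k<n$, take $a_k=\tilde\rho^{\,k}$ and $\Delta_k=\gamma$. Set $d_k=\rho a_k-a_{k+1}>0$, with $a_n=a_0$. Then $P_k/d_k=1-s$ for all $k$. As $\tilde\rho\to\rho$, the angle $\Theta$ tends to $\Theta_n<\Theta_c$. Lemma 1(b) gives the winding number $\lfloor n\gamma/2\pi\rfloor$, and no cohesive state has a larger one. ∎

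### Section S3. Proofs of Theorems 6 and 7

Since $p>0$, not all angles vanish. By (4), $w=-\Omega/(1-s)$ is positive.

*Proof of (7).* Let $S$ be the source side of a minimum cut. Sum the node equations over the complement of $S$. Internal lines have nonnegative losses, and $h\ge-(1-s)$ on the cut. Hence
$$p\le(1-s)(\chi+nw). \tag{S10}$$

The winding numbers vanish, so the phases lift to real numbers whose differences are the edge angles. List the nodes of $S$ by nonincreasing phase, and let $S_j$ consist of the first $j$ of them. Define
$$Y_j=\frac1{1-s}\sum_{i\in S_j,\ l\notin S_j}a_{il}\max\{h(\theta_i-\theta_l),0\}.$$
Let $i$ be the next node of the list, and let $y\le Y_j$ be the part of this sum on lines ending at $i$. Those lines deliver at least $y/\rho$. Node $i$ therefore sends at least $y/\rho+w+\omega_i/(1-s)$ to nodes of smaller phase, none of which is in $S_{j+1}$. It follows that
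$$Y_{j+1}\ge Y_j-y+\frac y\rho+w+\frac{\omega_i}{1-s}\ge\frac{Y_j}\rho+w+\frac{\omega_i}{1-s}.$$
By induction, $Y_j\ge\min\{p/(1-s),\ \rho w/(\rho-1)\}$ whenever $S_j$ contains the source. On the other hand, $Y_{|S|}\le\rho\chi$.

So either $p\le(1-s)\rho\chi$ or $w\le2s\chi$. The first case implies (7) directly, and the second implies it through (S10).

*Smaller transfers on a tree.* Root the tree at the sink and orient the angles toward it. By induction from the leaves, all angles of a solution are positive.

Given a solution with parameters $(p,w)$, let $0\le p'\le p$ and $0\le w'\le w$. Solve the equations of all nodes except the sink with parameters $(p',w')$, starting from the leaves. The resulting angles are nonnegative, continuous, and nondecreasing in $(p',w')$, so they remain cohesive.

The sink's equation is then equivalent to (4). The left side of (4) is at most the right side for $w'=0$, and at least the right side for $w'=w$. A solution with transfer $p'$ therefore exists.

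*Upper bounds in Theorem 6.* Scale the lossless capacity to one. Give a weakest line of the source-sink path the index $0$, and number the lines from there to the source $1,\dots,K-1$. Put $x_K=p/(1-s)$.

Side branches only bring power into this path, so $x_{k+1}\le\kappa(\Delta_k)x_k-w$ for $0\le k<K$. Proposition 3 applies.

In case (i), (5) gives $T<t_B$ and $x_K\le\rho^{t_B}$. In case (ii), either $T<2$ and $x_K\le\rho^2$, or (S10), (6), and (5) give
$$x_K\le1+nw\le1+Cn\rho^{-T}\le1+Cn/x_K.$$
Thus $x_K\le C\sqrt n$. Case (iii) follows from (7).

*Lower bounds.* Join the source to the sink by the taper (S5). Attach $L=n-K-1$ leaves to the sink, each by a line with angle $\delta\in(0,\gamma]$ and weight $w/[\kappa(\delta)\mu(\delta)]$. Set $p=(1-s)x_K$ and $\Lambda=1+L/\kappa(\delta)$.

All node equations hold provided that the sink's equation, $x_K=1+w\Lambda$, holds. Solving it gives
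$$\eta=\frac{\rho^K-1}{\rho^K-1+2s\Lambda},\qquad x_K=1+\Big[\frac1{\rho^K-1}+\frac1{2s\Lambda}\Big]^{-1}.$$
The lossless capacity is $\chi=1$, and (S6) bounds $\Theta$ when $\eta\le\eta_0$. For $K=O(\log n)$, we have $\Lambda\asymp n$ and $\eta\le C\rho^K/n$. We now choose $K$, with $c$ small and $n$ large.

- For (i), take $K=K_B$. Then $\Theta<B$ and $x_K\to\rho^{K_B}$.
- For (ii), take the largest $K$ with $\rho^K\le c\sqrt n$. Then $\Theta<\Theta_c$ and $x_K\asymp\sqrt n$.
- For (iii), take the largest $K$ with $\rho^K\le cn$. Then $\Theta\le\Theta_c+Cc<B$ and $x_K\asymp n$.
- For the sharpness of (7), take $K=\lceil2\log_\rho n\rceil$ and $\delta=1/n$. Then $x_K\sim2sn$.

*Loop flows.* Place the source on a cycle of length $\ell=\lceil2\pi/\gamma\rceil$ whose angles all equal $\delta=2\pi/\ell$. Attach the sink to this cycle by one line at angle zero, and set $\Omega=-p$. The sink's equation holds for any weight $\chi$ of that line.

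The remaining equations are (S3), with $P_k=2p$ at the source and $P_k=p$ elsewhere. They have the positive periodic solution $x_k=\sum_{j\ge0}w_{k+j}\kappa(\delta)^{-j-1}$. Choose $a_k=x_k/\mu(\delta)$ and let $\chi\to0$. ∎

### Section S4. Proof of Theorem 8

*Part (a).* Take a solution with $\boldsymbol\Delta\ne\mathbf 0$, so that $\Omega<0$. The blocks of a cactus are its bridges and its cycles. Each node injects the total power $-\Omega>0$, so it injects positive power into at least one block.

We claim that some block receives positive power from all its nodes. Otherwise, we could move from any node to a block into which it injects positive power, and from that block to a node that does not. This walk never backtracks and never ends. That is impossible, since the incidence graph of nodes and blocks is a finite tree.

The block in question is not a bridge, because $h(\Delta)$ and $h(-\Delta)$ cannot both be positive. It is thus a cycle with all $P_k>0$, and (S4) gives $\Theta\ge\Theta_4$. The expansion follows from $\arcsin\rho^{-k}=\pi/2-2\sqrt{k\phi}+O(\phi^{3/2})$ for $k\le3$.

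*Part (b).* Let $\psi=\sqrt{3\phi/2}$. Number the edges of the pentagon $-2,\dots,2$, and place the hub between edges $2$ and $-2$. Take
$$a_0=1,\qquad a_{\pm1}=\frac1{\cos\psi},\qquad a_{\pm2}=\frac1{\sin(\pi/4+0.85\psi)}.$$
Then $\Theta=2\pi-0.3\psi$. A cohesive pentagon has $|q|\le1$, so Lemma 1(a) allows at most $3^m$ solutions.

*The lossless network.* Consider an equilibrium that is not linearly unstable. Each pentagon carries a constant flow. Orient it so that the flow is nonnegative and its angles lie in $[0,\pi]$. Any two of its edges form a cut of the network. As in the Remark of the Methods Section, only edge $0$ can have a negative cosine.

Write $\Delta_0=\pi/2+t$, with $|t|\le\pi/2$. Then $\Delta_{\pm1}=\pi/2-y$, where $y\in[0,\pi/2]$ and $\cos y=\cos t\cos\psi$. Also $\Delta_{\pm2}\le\pi/4+0.85\psi$. The total angle is therefore at most
$$2\pi+1.7\psi+t-2y.$$
If $|t|\ge2\psi$, then $y\ge|t|$ gives $t-2y\le-2\psi$. Otherwise $y=\sqrt{t^2+\psi^2}+O(\psi^3)$, and the Cauchy-Schwarz inequality gives $t-2y\le-\sqrt3\,\psi+O(\psi^3)$.

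Since $\sqrt3>1.7$, the total angle is below $2\pi$ for small $\phi$. It is a nonnegative multiple of $2\pi$, so all angles vanish.

*One lossy pentagon.* Fix $w\in I=[1.26\phi,\,1.32\phi]$, and impose $P_k=(1-s)w$ at the four nodes other than the hub. Given $\Delta_0$, these equations determine the other angles successively. The angles are continuous in $(\Delta_0,w)$ and increasing in $\Delta_0$. They therefore exist and are cohesive for all $\Delta_0\in[0,\gamma]$ once this is checked at both endpoints.

At $\Delta_0=0$, symmetry gives $\Delta_{-k}=-\Delta_k=O(\phi)$. This configuration has winding number zero, and it contributes $O(\phi^3)$ to the right side of (4).

At $\Delta_0=\gamma$, put $\nu=(2\phi-w)/(0.75\phi)$, which lies in $[0.9,\,0.99]$. The equations at the two ends of edge $0$ give
$$\sin(\Delta_{\pm1}\pm\phi)=1-(1\mp\nu)\frac{\psi^2}2+O(\phi^2).$$
The other two give $\sin(\Delta_{\pm2}\pm\phi)=1/a_{\pm2}+O(\phi)$. Hence
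$$\Delta_{\pm1}=\frac\pi2-\psi\sqrt{1\mp\nu}+O(\phi),\qquad\Delta_{\pm2}=\frac\pi4+0.85\psi+O(\phi).$$
These angles are cohesive for small $\phi$. The total angle is
$$2\pi+\big(1.7-\sqrt{1-\nu}-\sqrt{1+\nu}\big)\psi+O(\phi).$$
This exceeds $2\pi$, since $\sqrt{1-\nu}+\sqrt{1+\nu}\le\sqrt{0.1}+\sqrt{1.9}<1.695$.

There is thus a unique $\Delta_0\in(0,\gamma)$ with total angle $2\pi$, and it depends continuously on $w$. By monotonicity, each angle is within $O(\psi)$ of its value at $\Delta_0=\gamma$. This configuration has winding number one, and it contributes
$$2s\sum_ka_k(1-\cos\Delta_k)=(2+4\sqrt2)\phi+O(\phi^{3/2})$$
to the right side of (4). Its mirror image has winding number $-1$ and the same losses.

*The hub.* Choose a winding vector in $\{-1,0,1\}^m$ whose fraction $\alpha$ of nonzero entries lies in $[0.66,\,0.68]$. Give each pentagon the corresponding configuration, with a common $w\in I$. The only remaining equation is that of the hub, and it is equivalent to (4). After division by $4m\phi$, it reads
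$$(1-s)\Big(1+\frac1{4m}\Big)\frac w\phi=\Big(\frac12+\sqrt2\Big)\alpha+O(\sqrt\phi).$$
The error term is continuous in $w$, and its bound is uniform in $m$ and in the winding vector.

The main term on the right lies in $[1.263,\,1.302]$. For $m\ge200$ and small $\phi$, the left side is below $1.262$ at the lower end of $I$ and above $1.31$ at the upper end. The intermediate value theorem gives a solution.

By the law of large numbers, a fraction $1-o(1)$ of the $3^m$ winding vectors has $\alpha\in[0.66,\,0.68]$. Distinct winding vectors give distinct solutions. Each is stable, because the hub is reachable from every node. ∎
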